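\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}

\title{Log-concave posteriors of latent counts in $K$-component mixtures:\\ a characterization of the priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a mixture model with random weights, the numbers of signals, of false discoveries and of misclassified observations are all counts of latent labels. Meshcheryakov (2026) proved that the number of signals has a log-concave posterior when there are two components and the prior is $\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$. We prove this for any number of components, any log-concave prior, and any count, even when the labels being counted vary between observations. Conversely, if the size of one component with non-constant weight has a unimodal posterior for all data, then the prior is log-concave. For a fixed sample size $n$ it is enough that the prior be $-1/(n+1)$-concave, and this exponent is optimal. For Beta-Liouville priors we obtain the exact range of admissible parameters. The main tool is an averaging theorem: if $(a_i,b_i)_{i\le n}$ is a nonnegative log-concave random vector, then $\EX\prod_i(a_iz+b_i)$ has log-concave coefficients.
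\end{abstract}

\section{Introduction}

Let $\X=\{x_i\}_{i=1}^n$ be a sample from a mixture of $K\ge2$ known densities $f_1,\dots,f_K$. The weight vector $\w$ has a prior $\mu$ on the closed simplex $\Delta\subset\R^K$. Given $\w$, the labels $Z_i$ are independent with $P(Z_i=j\mid\w)=w_j$, and $x_i$ is drawn from $f_{Z_i}$. The data enter the posterior only through the matrix $F_{ij}=f_j(x_i)$, and ``for all data'' will mean for all such matrices with positive entries.

Choose sets $S_1,\dots,S_n\subseteq\{1,\dots,K\}$, which may be empty and may depend on $\X$. We call
$$N=\#\{i:Z_i\in S_i\}$$
a \emph{count}. For example:
\begin{enumerate}
\item \textbf{Prevalence.} With $S_i=\{j\}$ we get the size $N_j$ of component $j$. For $K=2$ this is the number of signals in the two-groups model \citep{Efron2008}.
\item \textbf{False discoveries.} Let $S_i$ consist of the null components if hypothesis $i$ is rejected, and be empty otherwise.
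\item \textbf{Misclassifications.} If a classifier assigns the label $\hat Z_i$ to $x_i$, let $S_i$ be the complement of $\{\hat Z_i\}$.
\end{enumerate}
Summing over the labels shows that the posterior $\pi_m=P(N=m\mid\X)$ satisfies
\begin{equation}\label{eq:gf}
\sum_{m=0}^n\pi_mz^m\propto\int_\Delta\prod_{i=1}^n\big(a_i(\w)z+b_i(\w)\big)\,\mu(d\w),\qquad
a_i=\sum_{j\in S_i}F_{ij}w_j,\quad b_i=\sum_{j\notin S_i}F_{ij}w_j .
\end{equation}
The integrand has log-concave coefficients for each $\w$. We ask for which priors this survives the integration. The existing results cover the following ground.
\begin{itemize}
\item \citet[Theorem~1]{Mesh2026} treats $K=2$, $N=N_1$ and $w_1\sim\mathrm{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$. The proof factors $\pi_m$ into a normalised elementary symmetric polynomial, to which Newton's inequalities apply, and a Beta-Binomial probability.
\item Mixtures over a single scalar are the subject of the Berwald--Borell moment inequality \citep{Borell1973}. \citet{KL2019} added a converse: a finite measure $\nu$ on $[0,\infty)$ is log-concave if and only if $m\mapsto\int x^me^{-tx}\,\nu(dx)/m!$ is log-concave for every $t>0$. With the factorization above, one-dimensional arguments of this kind suffice for $K=2$ and $N=N_1$.
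\item For a Dirichlet prior with parameters at least $1$, and sets $S_i$ that do not depend on $i$, log-concavity can be assembled from closure properties of Lorentzian polynomials \citep{BH2020,BLP2023}. That route uses the product form of the Dirichlet moments.
\end{itemize}
For a general prior or a general count, neither the factorization nor the product form is available. We give a different argument, which uses none of these results. It is organized as follows.
\begin{enumerate}
\item Section~\ref{sec:special} settles one explicit family with two components and a uniform weight, by a recurrence.
\item Section~\ref{sec:general} shows that a smallest counterexample to the averaging theorem (Theorem~\ref{thm:avg}) could be moved into that family. Here we use the localization theorem of \citet{FG2004} and an equalization argument in the manner of \citet{Hoeffding1956}.
\item Section~\ref{sec:posterior} contains the main results. For every $K$, all counts have log-concave posteriors once the prior is $-1/(n+1)$-concave, and the exponent cannot be lowered (Theorem~\ref{thm:main}). The priors that work for every $n$ are exactly the log-concave ones (Theorem~\ref{thm:char}).
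\end{enumerate}

\paragraph{Conventions.} A nonnegative sequence is \emph{log-concave} if it has no internal zeros and $c_m^2\ge c_{m-1}c_{m+1}$ for all $m$. Such sequences are unimodal, and they are closed under pointwise limits and convolution \citep{Hoggar1974}. A sequence has a \emph{dip} at $m$ if $c_m<\min(c_{m-1},c_{m+1})$. If $c_m^2<c_{m-1}c_{m+1}$, then $(\rho^kc_k)_k$ has a dip at $m$ for $\rho^2=c_{m-1}/c_{m+1}$.

For $\kappa\le0$, a probability measure $\mu$ is \emph{$\kappa$-concave} if
$$\mu\big((1-t)A+tB\big)\ge\big((1-t)\mu(A)^\kappa+t\mu(B)^\kappa\big)^{1/\kappa}$$
for $0<t<1$ and all compact $A,B$ of positive measure. For $\kappa=0$ the right side is $\mu(A)^{1-t}\mu(B)^t$, and $\mu$ is called \emph{log-concave}. We use the following facts \citep{Borell1974,Borell1975}. The class grows as $\kappa$ decreases. It is closed under affine images, conditioning on convex sets and weak limits. A measure is log-concave exactly when it has a log-concave density on the affine hull of its support. For $\kappa<0$, a density $V^{1/\kappa-1}$ on an interval, with $V$ positive and convex, defines a $\kappa$-concave measure.

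\section{The special case of two components and a uniform weight}\label{sec:special}

Fix $n$ and $0<\sigma\le1$, and for $0\le r\le n$ put
$$P_r(z)=\int_0^1(wz+1-w)^{n-r}\big(\sigma(1-w)z+w\big)^r\,dw .$$
This is \eqref{eq:gf} for a count that records label $1$ in $n-r$ observations and label $2$ in the other $r$. Let $H(r,m)$ be the coefficient of $z^m$ in $(n+1)\binom nrP_r(z)$. By the binomial theorem,
$$\sum_{r,m}H(r,m)y^rz^m=(n+1)\int_0^1\big(w(y+z)+(1-w)(1+\sigma yz)\big)^n dw
=\frac{(1+\sigma yz)^{n+1}-(y+z)^{n+1}}{1-y-z+\sigma yz}.$$
We drop the second term of the numerator and define an infinite array by
\begin{equation}\label{eq:T}
\sum_{r,m\ge0}T(r,m)y^rz^m=\frac{(1+\sigma yz)^{n+1}}{1-y-z+\sigma yz}.
\end{equation}
The dropped series is $(y+z)^{n+1}$ plus terms of higher degree, so
\begin{equation}\label{eq:HT}
H(r,m)=T(r,m)\ \text{ if } r+m\le n,\qquad H(r,m)\le T(r,m)\ \text{ if } r+m=n+1.
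\end{equation}
Write $\eta=1-\sigma$ and $B_i=\binom{n+1}i\sigma^i$. The denominator in \eqref{eq:T} equals $(1-y)(1-z)-\eta yz$. Expanding in powers of $\eta$ gives
\begin{equation}\label{eq:TD}
T(r,m)=\sum_{i=0}^{\min(r,m)}B_i\,D(r-i,m-i),\qquad D(r,m)=\sum_{k\ge0}\binom rk\binom mk\eta^k .
\end{equation}
Thus $T$ is positive, symmetric and non-decreasing in each argument, and $T(0,m)=1$.

\begin{lemma}\label{lem:diag}
For each integer $e\ge0$, the ratio $B_{j+1}/T(j,j+e)$ is non-increasing in $j\ge0$.
\end{lemma}
\begin{proof}
The sequence $(B_i)$ is log-concave, so $B_{j+1}B_i\le B_jB_{i+1}$ for $i<j$. For $j\ge1$, \eqref{eq:TD} now gives
\[B_{j+1}T(j-1,j-1+e)\le B_j\sum_{i=0}^{j-1}B_{i+1}D(j-1-i,j-1+e-i)\le B_jT(j,j+e).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:rows}
For each $r\ge0$, the sequence $m\mapsto T(r,m)$ is log-concave.
\end{lemma}
\begin{proof}
Put $\xi(r,m)=T(r,m+1)/T(r,m)-1\ge0$ and $\varepsilon_r=B_{r+1}/T(r,r)$. By \eqref{eq:T},
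$$T(r+1,m+1)-T(r+1,m)=T(r,m+1)-\sigma T(r,m)+\mathbf 1_{\{r=m\}}B_{r+1}.$$
By symmetry $T(r+1,m)=T(r,m)(1+\xi(m,r))$, and dividing by this quantity yields
\begin{equation}\label{eq:rec}
\xi(r+1,m)=\frac{\xi(r,m)+\eta+\mathbf 1_{\{r=m\}}\varepsilon_r}{1+\xi(m,r)}.
\end{equation}
We prove two statements together by induction on $r+m$:
$$\mathrm L(r,m):\ \ \xi(r,m+1)\le\xi(r,m),\qquad\qquad \mathrm Q(r,m):\ \ \xi(r,m)\,\xi(m,r)\le\eta .$$
The first is the assertion of the lemma. The second is symmetric in $r$ and $m$, and by \eqref{eq:rec} it implies
\begin{equation}\label{eq:mono}
\xi(r+1,m)\ge\xi(r,m),\qquad \xi(m+1,r)\ge\xi(m,r).
\end{equation}
Both statements hold when the first index is $0$, because $\xi(0,\cdot)=0$. Assume that they hold for all pairs with sum at most $r+m$. We prove them for $(r+1,m)$.

\emph{The statement $\mathrm Q(r+1,m)$.} By symmetry we may assume $r+1\le m$. Using $\mathrm L(m,r)$, then \eqref{eq:rec}, then \eqref{eq:mono},
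$$\xi(r+1,m)\,\xi(m,r+1)\le\xi(r+1,m)\,\xi(m,r)=\eta+\xi(r,m)-\xi(r+1,m)\le\eta .$$

\emph{The statement $\mathrm L(r+1,m)$ for $m\ne r-1$.} By \eqref{eq:rec}, $\mathrm L(r,m)$ and \eqref{eq:mono},
$$\xi(r+1,m+1)=\frac{\xi(r,m+1)+\eta}{1+\xi(m+1,r)}\le\frac{\xi(r,m)+\eta}{1+\xi(m,r)}\le\xi(r+1,m).$$

\emph{The statement $\mathrm L(r+1,r-1)$.} We must show $\xi(r+1,r)\le\xi(r+1,r-1)$. Write $u=\xi(r,r-1)$, $v=\xi(r-1,r)$ and $d_j=\xi(j,j)$. From $\mathrm L(r-1,r-1)$ and \eqref{eq:mono} we have
$$v\le d_{r-1},\qquad v\le d_r,\qquad u\le\xi(r+1,r-1)=\frac{u+\eta}{1+v}.$$
On the diagonal, \eqref{eq:rec} reads
\begin{equation}\label{eq:diag}
\xi(j+1,j)=\frac{d_j+\eta+\varepsilon_j}{1+d_j}=1-\frac{\sigma}{1+d_j}+\frac{B_{j+1}}{T(j,j+1)}.
\end{equation}
If $d_r\le d_{r-1}$, compare the last expression at $j=r$ and $j=r-1$. Lemma~\ref{lem:diag} with $e=1$ gives $\xi(r+1,r)\le u$, which suffices.

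If $d_r>d_{r-1}$, we use two instances of \eqref{eq:rec}:
$$u(1+d_{r-1})=d_{r-1}+\eta+\varepsilon_{r-1},\qquad d_r(1+u)=v+\eta .$$
Subtracting them, and applying Lemma~\ref{lem:diag} with $e=0$,
$$u-d_r=u(d_r-d_{r-1})+(d_{r-1}-v)+\varepsilon_{r-1}\ge\varepsilon_{r-1}\ge\varepsilon_r .$$
Hence \eqref{eq:diag} gives $\xi(r+1,r)\le(u+\eta)/(1+d_r)\le(u+\eta)/(1+v)$, as required.
\end{proof}

\begin{proposition}\label{prop:special}
For $0<\sigma\le1$ and $0\le r\le n$, the coefficients of $P_r$ are log-concave.
\end{proposition}
\begin{proof}
All $n+1$ coefficients are positive. Let $1\le m\le n-1$. If $r+m\le n$, then \eqref{eq:HT} and Lemma~\ref{lem:rows} give
$$H(r,m)^2=T(r,m)^2\ge T(r,m-1)T(r,m+1)\ge H(r,m-1)H(r,m+1).$$
Direct substitution shows that $z^nP_r\big(1/(\sigma z)\big)=\sigma^{r-n}P_{n-r}(z)$. The inequality at $(r,m)$ is therefore equivalent to the inequality at $(n-r,n-m)$, which covers $r+m>n$.
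\end{proof}

\begin{remark}
For $\sigma=1$ and $r+m\le n$ we have $H(r,m)=\sum_{i\le\min(r,m)}\binom{n+1}i$. The coefficients of $P_r$ are then constant for $r\le m\le n-r$, so equality occurs in Proposition~\ref{prop:special}. In particular $P_0\propto1+z+\dots+z^n$, which shows that the integration in \eqref{eq:gf} does not preserve real-rootedness.
\end{remark}

\section{Generalization to arbitrary log-concave mixing}\label{sec:general}

The next result allows us to replace a measure in any dimension by a measure on a segment.

\begin{lemma}[Localization; \citealp{FG2004}]\label{lem:loc}
Let $\kappa<0$, let $\mu$ be a $\kappa$-concave probability on a compact convex set $C\subset\R^d$, and let $\varphi,\psi$ be continuous functions on $C$ with positive $\mu$-integrals. Then both have positive integrals under some probability $\nu$ that is either a point mass in $C$, or is supported on a segment in $C$ with density $\ell^{1/\kappa-1}$ for a positive affine function $\ell$.
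\end{lemma}

In the cited form, the theorem says that the maximum of $\int\psi\,d\nu$ over the $\kappa$-concave probabilities on $C$ with $\int\varphi\,d\nu\ge\int\varphi\,d\mu$ is attained at such a measure; see also \citet[Theorem~3.1]{BM2014}. The function $\ell$ cannot vanish at an endpoint, because $1/\kappa-1<-1$ and the density is integrable.

\begin{theorem}[Averaging theorem]\label{thm:avg}
Let $V=(a_1,b_1,\dots,a_n,b_n)$ be a random vector in $[0,\infty)^{2n}$ with $\EX\prod_i(a_i+b_i)<\infty$. If its law is $-1/(n+1)$-concave, and in particular if it is log-concave, then
$$\EX\prod_{i=1}^n(a_iz+b_i)$$
has log-concave coefficients.
\end{theorem}

\begin{proof}
We use induction on $n$, the case $n=1$ being trivial. Conditioning on a large cube, adding a small constant to every coordinate and passing to the limit, we may assume that $V$ is bounded and positive. All coefficients are then positive. Suppose that log-concavity fails at some $m$ with $1\le m\le n-1$. After multiplying all the $a_i$ by a common constant, the coefficients have a dip at $m$.

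\emph{Step 1: reduction to a uniform weight.} Let $\varphi_k(V)$ be the coefficient of $z^k$ in $\prod_i(a_iz+b_i)$. It is homogeneous of degree $n$ in $V$. Apply Lemma~\ref{lem:loc} with $\kappa=-1/(n+1)$ to $\psi_\pm=\varphi_{m\pm1}-\varphi_m$. We obtain points $V_0,V_1\in[0,\infty)^{2n}$ and a function $\ell(s)=(1-s)\ell_0+s\ell_1$, with $\ell_0,\ell_1>0$, such that
$$\int_0^1\psi_\pm\big((1-s)V_0+sV_1\big)\,\ell(s)^{-n-2}\,ds>0 .$$
A point mass corresponds to $V_0=V_1$. Substitute $w=s\ell_1/\ell(s)$, so that $1-w=(1-s)\ell_0/\ell(s)$ and $dw=\ell_0\ell_1\ell(s)^{-2}ds$. Homogeneity absorbs the remaining factor $\ell(s)^{-n}$, and we get
$$\int_0^1\psi_\pm\big((1-w)V_0/\ell_0+wV_1/\ell_1\big)\,dw>0 .$$
In other words, there are factors
\begin{equation}\label{eq:factor}
\Lambda_i=\lambda_{i1}\,wz+\lambda_{i2}\,(1-w)z+\lambda_{i3}\,w+\lambda_{i4}\,(1-w),\qquad\lambda_{ik}\ge0,
\end{equation}
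such that $\sum_kc_kz^k=\int_0^1\prod_{i=1}^n\Lambda_i\,dw$ has a dip at $m$. To any $n$ factors of the form \eqref{eq:factor} we attach the vector
$$G=(c_{m-1}-c_m,\ c_{m+1}-c_m)\in\R^2 .$$
A dip at $m$ means that both coordinates of $G$ are positive.

\emph{Step 2: reduction to two types of factors.} Call a factor \emph{split} if it equals $h(w)(az+b)$, where $a,b\ge0$ and $h$ is affine and nonnegative on $[0,1]$. If some factor is split, there is no dip. This is clear if $h=0$. Otherwise the density proportional to $h$ is log-concave, and the coefficients in $z$ of the other $n-1$ factors are nonnegative affine functions of $w$. By the induction hypothesis, the integral of their product against $h$ has log-concave coefficients. Multiplication by $az+b$ preserves this.

With the other factors fixed, $G=\sum_{k=1}^4\lambda_{ik}G_k$ for four fixed vectors $G_k\in\R^2$. By Carath\'eodory's theorem for cones, $G$ is a nonnegative combination of at most two of them. Treating $i=1,\dots,n$ in turn, we arrange, without changing $G$, that each factor has at most two nonzero coefficients. No factor is split, so each has support $\{1,4\}$ or $\{2,3\}$. After reordering the factors and scaling them by positive constants, for some $r$ they are
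\begin{equation}\label{eq:types}
u_i\,wz+(1-u_i)(1-w)\quad(i\le n-r),\qquad u_i(1-w)z+(1-u_i)w\quad(i>n-r).
\end{equation}

\emph{Step 3: equalization within each type.} Regard $G$ as a function of $u\in[0,1]^n$ through \eqref{eq:types}. Let $M$ be the compact set on which the smaller coordinate of $G$ attains its maximum. This maximum is positive. Since $u_i\in\{0,1\}$ gives a split factor, $M\subset(0,1)^n$. Among the points of $M$ with the largest $\sum_iu_i$, choose one with the smallest $\sum_iu_i^2$.

Suppose that $u_i\ne u_j$ for two factors of the same type, and fix the other coordinates. As $G$ is symmetric in $u_i,u_j$ and affine in each, it is an affine function of $(e_1,e_2)=(u_i+u_j,u_iu_j)$. Because $u_i\ne u_j$, the pair $(e_1,e_2)$ can be moved freely in a neighbourhood of its present value. If the linear part of this affine function were invertible, we could increase both coordinates of $G$, which is impossible. Hence $G$ is constant along a line through the present value, and small moves in both directions along this line stay in $M$.

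If $e_1$ varies on the line, we can increase $\sum_iu_i$. Otherwise we can increase $e_2$ with $e_1$ fixed, which decreases $\sum_iu_i^2$. Both contradict our choice, so $u_i$ is constant within each type.

\emph{Step 4: conclusion.} We have found $t,t'>0$ such that
$$\int_0^1(twz+1-w)^{n-r}\big(t'(1-w)z+w\big)^r\,dw$$
has a dip; if one type is absent, we take $t=t'$. The substitution $w\mapsto1-w$ exchanges the types, so we may assume $t'\le t$. The integral is then $P_r(tz)$ with $\sigma=t'/t$. By Proposition~\ref{prop:special} its coefficients are log-concave, a contradiction.
\end{proof}

\begin{remark}[Two special cases]
With $b_i=1-a_i$, the theorem says that a sum of conditionally independent Bernoulli variables is log-concave whenever the vector of success probabilities is. With $b_i=1$, it says that the expected elementary symmetric polynomials of a nonnegative log-concave vector form a log-concave sequence. Neither statement needs independence or exchangeability of the $a_i$.
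\end{remark}

\section{Structural properties of count posteriors}\label{sec:posterior}

We return to the mixture model, with any $K\ge2$.

\begin{theorem}[Log-concavity of every count]\label{thm:main}
If the prior $\mu$ is $-1/(n+1)$-concave, then for all data of size $n$ every count has a log-concave, and hence unimodal, posterior. The exponent is optimal: for every $n\ge2$ and $\kappa<-1/(n+1)$, there are a $\kappa$-concave prior and data of size $n$ for which the posterior of $N_1$ is not unimodal.
\end{theorem}
\begin{proof}
The vector $(a_i(\w),b_i(\w))_{i\le n}$ in \eqref{eq:gf} is a bounded nonnegative linear image of $\w$. The first assertion therefore follows from Theorem~\ref{thm:avg}.

For the second, choose $\delta\in(0,1)$ with $-1/(n+\delta)\ge\kappa$. Let $w_1$ have density proportional to $(1+\lambda w_1)^{-n-1-\delta}$ on $[0,1]$, and let the other components share $1-w_1$ equally. This prior is $-1/(n+\delta)$-concave, hence $\kappa$-concave. Take $F_{i1}=\lambda$ and $F_{ij}=1$ for $j\ge2$. Up to a factor independent of $m$, the probability $P(N_1=m\mid\X)$ equals
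$$\binom nm\int_0^\lambda\frac{s^m(1-s/\lambda)^{n-m}}{(1+s)^{n+1+\delta}}\,ds
\ \longrightarrow\ c_m=\frac{n!}{\Gamma(n+1+\delta)}\,\frac{\Gamma(n-m+\delta)}{(n-m)!}\qquad(\lambda\to\infty).$$
Since $c_{n-2}c_n/c_{n-1}^2=(1+\delta)/(2\delta)>1$, log-concavity fails for large $\lambda$. Multiplying the first column of $F$ by $\rho$ multiplies the unnormalised probabilities by $\rho^m$, and a suitable $\rho$ produces a dip.
\end{proof}

The $\mathrm{Beta}(\alpha,\beta)$ law is log-concave for $\alpha,\beta\ge1$, so the log-concavity theorem of \citet{Mesh2026} is a special case. Theorem~\ref{thm:main} also covers, for instance, a Dirichlet prior with parameters at least $1$ that is multiplied by $e^{-U}$ for a convex penalty $U$, or conditioned on $w_1\ge\dots\ge w_K$.

\begin{remark}[Dependent strata]
Suppose the observations belong to several strata with weight vectors $\w^{(1)},\dots,\w^{(M)}$ whose joint prior is log-concave. The $a_i,b_i$ are linear in the concatenated vector. By Theorem~\ref{thm:avg}, every count, within one stratum or across several, again has a log-concave posterior.
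\end{remark}

We now show that log-concavity of the prior is also necessary, even for the unimodality of a single count.

\begin{theorem}[Characterization of the priors]\label{thm:char}
Let $\mu$ be a Borel probability on $\Delta$ under which $w_1$ is not almost surely constant. The following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ is log-concave;
\item[(ii)] for all $n$ and all data, every count has a log-concave posterior;
\item[(iii)] for all $n$ and all data, $N_1$ has a unimodal posterior.
\end{enumerate}
\end{theorem}

Every prior other than a point mass satisfies the assumption on $w_1$ after a relabelling of the components. Point masses are log-concave, so (i) and (ii) are equivalent for all priors.

\begin{proof}
Theorem~\ref{thm:main} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is immediate. Assume (iii). A unimodal sequence has no internal zeros, and rescaling the first column of $F$ would turn a failure of $\pi_m^2\ge\pi_{m-1}\pi_{m+1}$ into a dip. So the posterior of $N_1$ is log-concave for all data.

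\emph{Step 1: the law of $w_1$.} This step follows the idea of \citet{KL2019} of recovering the mixing law from large counts. Let $L$ be a finite product of affine functions that are positive on $\Delta$. Each such function has the form $\sum_jF_{ij}w_j$ with $F_{ij}>0$, so $L$ is a likelihood. Let $\nu\propto L\mu$ be the posterior of $\w$. We claim that $w_1$ has a log-concave law under $\nu$.

Append $k$ rows $(1,\dots,1)$ to $F$. This leaves $\nu$ unchanged, and given $\w$ it adds a $\mathrm{Binomial}(k,w_1)$ variable to $N_1$. Hence $N_1/k\to w_1$ in posterior probability as $k\to\infty$. For $\delta>0$, the sequence
$$j\mapsto\EX\big[\exp\big(-(j-N_1)^2/(\delta k^2)\big)\bigm|\X\big],\qquad j\in\mathbb Z,$$
is a convolution of log-concave sequences. Letting $k\to\infty$ with $j/k\to t$, we find that $t\mapsto\int e^{-(t-w_1)^2/\delta}\,d\nu$ is log-concave. Letting $\delta\to0$ proves the claim.

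With $L=1$, this settles $K=2$. For general $K$, it shows that under $\mu$ the variable $w_1$ has a density $q$ that is positive on an open interval $J$ and zero elsewhere.

\emph{Step 2: the other coordinates.} Let $K\ge3$ and $w'=(w_2,\dots,w_{K-1})$, and let $\mu_t$ be the conditional law of $w'$ given $w_1=t$. Fix $\epsilon>0$ and define
$$g(t,y)=\log q(t)+\log\int e^{-|y-w'|^2/\epsilon}\,\mu_t(dw'),\qquad t\in J,\ y\in\R^{K-2}.$$
Up to a constant, $e^g$ is the density of $(w_1,w'+\sqrt{\epsilon/2}\,Y)$, where $Y$ is an independent standard Gaussian vector. Since $|w'|\le1$, we have $|\nabla_yg|\le2(|y|+1)/\epsilon$.

For any affine $h$, the likelihoods $(1-h/\sqrt k)^k(1+h/\sqrt k)^k$, defined for large $k$, converge uniformly on $\Delta$ to $e^{-h^2}$. By taking products and weak limits, the claim of Step 1 extends to
$$L=\exp\big(-|u+w_1v-w'|^2/\epsilon\big),\qquad u,v\in\R^{K-2}.$$
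Under $L\mu$, the density of $w_1$ is $e^{g(t,u+tv)}$. So $t\mapsto g(t,u+tv)$ agrees almost everywhere on $J$ with a finite concave function $g_{u,v}$, which is continuous. The gradient bound gives
\begin{equation}\label{eq:lip}
|g_{u,v}(t)-g_{y,0}(t)|\le C\,|u+tv-y|,
\end{equation}
with $C$ uniform for bounded $u,v,y$. This holds for almost every $t\in J$, and hence by continuity for every $t\in J$.

Put $\tilde g(t,y)=g_{y,0}(t)$. Taking $v=0$ in \eqref{eq:lip} shows that $\tilde g$ is jointly continuous. Taking $y=u+tv$ shows that $\tilde g(t,u+tv)=g_{u,v}(t)$. Thus $\tilde g$ is concave along every line on which $t$ is not constant, and by continuity it is concave on $J\times\R^{K-2}$. By Fubini's theorem, $\tilde g=g$ almost everywhere. Hence $(w_1,w'+\sqrt{\epsilon/2}\,Y)$ is log-concave. Letting $\epsilon\to0$ shows that $(w_1,w')$ is log-concave, and so is its affine image $\w$.
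\end{proof}

\citet{Mesh2026} computes the $K$-component marginal likelihood under the Beta-Liouville prior, whose density is proportional to
\begin{equation}\label{eq:bl}
(1-w_K)^{\gamma-A}\prod_{j=1}^Kw_j^{\alpha_j-1},\qquad A=\sum_{j<K}\alpha_j,\qquad \alpha_j,\gamma>0 .
\end{equation}
The Dirichlet prior is the case $\gamma=A$. For this family the characterization becomes explicit.

\begin{corollary}[Beta-Liouville priors]\label{cor:bl}
Let $K\ge3$ and let the prior be \eqref{eq:bl}. If
\begin{equation}\label{eq:blcond}
\alpha_1,\dots,\alpha_K\ge1\qquad\text{and}\qquad\gamma\ge A+1-\min_{j<K}\alpha_j,
\end{equation}
then every count has a log-concave posterior for all data. If \eqref{eq:blcond} fails, then for each $j$ there are data for which the posterior of $N_j$ is not unimodal.
\end{corollary}
\begin{proof}
By Appendix~\ref{app:bl}, \eqref{eq:blcond} is equivalent to log-concavity of \eqref{eq:bl}. Apply Theorem~\ref{thm:char} with component $j$ in the role of component $1$.
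\end{proof}

It is therefore not enough that all parameters be at least $1$. For $K=3$ and $\alpha_1=\alpha_2=\alpha_3=1$, the threshold is $\gamma=2$.

Finally, log-concavity turns a posterior mean into an exponential tail bound, by a standard comparison with a geometric sequence (see \citealp{MM2022}, for bounds of this kind).

\begin{corollary}[False discoveries]\label{cor:fd}
Let the prior be log-concave and let $R$ be any rejection set chosen from the data. Let $N$ be the number of null observations in $R$, and suppose that $\lambda=\sum_{i\in R}P(Z_i\text{ is null}\mid\X)>0$. Then for every integer $j\ge0$,
$$P(N\ge\lambda+j\mid\X)\le\Big(\frac{\lambda}{1+\lambda}\Big)^j .$$
\end{corollary}
\begin{proof}
The sequence $\tau_j=\EX[(N-j)_+\mid\X]$, $j\in\mathbb Z$, is the convolution of $(\pi_m)$ with $k\mapsto(-k)_+$, so it is log-concave. Since $\tau_{-1}=1+\lambda$ and $\tau_0=\lambda$, we get $\tau_j\le\lambda(\lambda/(1+\lambda))^j$. By Markov's inequality the probability is at most $\tau_j/\lambda$.
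\end{proof}

For example, if the local false discovery rates in $R$ sum to $2$, the posterior probability of $20$ or more false discoveries is at most $(2/3)^{18}<7\cdot10^{-4}$. Markov's inequality alone gives $0.1$.

\section{Conclusion}

For any number of components, count posteriors are log-concave for all data exactly when the prior on the weights is log-concave. At a fixed sample size $n$, the sharp exponent in Borell's scale of convex measures is $-1/(n+1)$. This is the exponent at which the localized density in the proof of Theorem~\ref{thm:avg} is cancelled by a change of variables. Our results concern one count at a time and fixed component densities. They make no assertion about the joint law of several counts, or about models in which the component parameters are also integrated out.

\appendix
\section{Log-concavity of the Beta-Liouville density}\label{app:bl}

Let $K\ge3$, use $w_1,\dots,w_{K-1}$ as coordinates, and write $s=\sum_{j<K}w_j$. The second derivative of minus the logarithm of \eqref{eq:bl} in the direction $h$ is
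$$\mathcal Q(h)=\sum_{j<K}(\alpha_j-1)\frac{h_j^2}{w_j^2}+\Big(\frac{\gamma-A}{s^2}+\frac{\alpha_K-1}{(1-s)^2}\Big)\Big(\sum_{j<K}h_j\Big)^2 .$$
The prior is log-concave if and only if $\mathcal Q\ge0$ throughout the interior of $\Delta$.

Suppose $\mathcal Q\ge0$, and let $h$ be the $j$-th unit vector, $j<K$. Letting $w_j\to0$ with $s=1/2$, which is possible because $K\ge3$, gives $\alpha_j\ge1$. Letting $s\to1$ with $w_j=1/2$ gives $\alpha_K\ge1$. Multiplying by $s^2$ and letting $s\to0$ with $w_j/s\to1$ gives $\alpha_j-1+\gamma-A\ge0$. These are the conditions \eqref{eq:blcond}.

Conversely, assume \eqref{eq:blcond}. By the Cauchy--Schwarz inequality and $\sum_{j<K}w_j^2\le s^2$, we have $\sum_{j<K}h_j^2/w_j^2\ge(\sum_{j<K}h_j)^2/s^2$. Therefore
$$\mathcal Q(h)\ge\frac{\min_{j<K}\alpha_j-1+\gamma-A}{s^2}\Big(\sum_{j<K}h_j\Big)^2\ge0 .$$

\end{document}
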